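# Failure of the Quasi-Newton Method along Geodesics under Armijo's Rule and Powell's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabay's global convergence theorem asserts that the BFGS method along geodesics, with stepsizes found by halving, converges to a critical point of a Morse function with compact level sets and distinct critical values, provided that Powell's condition holds along the iterates. We disprove this assertion. For every Armijo constant in (0, 1/2), there are initial data for which the method, applied to one fixed convex quadratic on a circular cylinder, satisfies Powell's condition while the gradient stays away from zero. Smooth examples meeting all the hypotheses of the theorem exist on every manifold containing a totally geodesic flat cylinder, even if trial steps longer than a prescribed bound are discarded. We also find the exact amount of curvature condition that is missing. Under Powell's condition, the Wolfe inequality with nondecreasing parameters $1-\eta_k$, imposed for all large $k$, guarantees a vanishing subsequence of gradients if and only if $\sum\eta_k=\infty$.

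**Key Words.** Riemannian manifolds, quasi-Newton methods, Armijo's rule, global convergence, counterexamples.

## 1. Introduction

We consider the problem

$$\min\{f(x)\mid x\in C\},\tag{1}$$

where $f$ is smooth and $C$ is a Riemannian manifold, typically a regular level set of a constraint map. We denote by $g^k$ the gradient of $f$ on $C$ at the iterate $x^k$.

In Ref. 1, Gabay extended the BFGS method to problem (1). Starting from a point $x^0$ and a positive-definite self-adjoint operator $G_0$, one sets

$$p^k=-G_k^{-1}g^k,\qquad x^{k+1}=\exp_{x^k}(t_kp^k),\tag{2}$$

where $t_k$ is the first of the numbers $1,\frac12,\frac14,\ldots$ for which

$$f(x^{k+1})\le f(x^k)-\alpha\delta_k,\qquad \delta_k=-t_k\langle g^k,p^k\rangle .\tag{3}$$

Here $\alpha\in(0,\frac12)$ is fixed. Identify successive tangent spaces by parallel translation along the steps, and put $s^k=t_kp^k$ and $y^k=g^{k+1}-g^k$. In an orthonormal frame, the update is

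$$G_{k+1}=G_k-\frac{G_ks^k(G_ks^k)^T}{\langle s^k,G_ks^k\rangle}+\frac{y^k(y^k)^T}{\langle y^k,s^k\rangle}.\tag{4}$$

A run satisfies *Powell's condition* if, for some constant $M$ and all $k$,

$$\langle y^k,s^k\rangle>0,\qquad \|y^k\|^2\le M\langle y^k,s^k\rangle .\tag{5}$$

Theorem 4.6 of Ref. 1 concerns Morse functions with distinct critical values and a compact initial level set. It states that, for any $G_0$, a run satisfying (5) terminates at or converges to a critical point. The argument indicated there is that of Powell (Ref. 2), together with the claim that the halving rule implies the Wolfe inequality

$$\langle g^{k+1},p^k\rangle\ge(1-\eta_k)\langle g^k,p^k\rangle,\qquad\text{that is,}\qquad \langle y^k,s^k\rangle\ge\eta_k\delta_k,\tag{6}$$

with a constant $\eta_k=\eta>0$. Halving does not imply (6). This gap alone does not decide the theorem, since halving excludes needlessly short steps in a different way. Indeed, Byrd and Nocedal (Ref. 3) proved that backtracking suffices for uniformly convex functions on $\mathbb R^n$.

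Later Riemannian analyses avoid the question. Ring and Wirth (Ref. 4) and Huang, Gallivan, and Absil (Ref. 5) impose the Wolfe conditions and a convexity hypothesis. Huang, Absil, and Gallivan (Ref. 6) allow backtracking, but skip updates by the cautious rule of Li and Fukushima (Ref. 7). On the negative side, nonconvergent BFGS sequences in $\mathbb R^n$ have been constructed by Powell (Ref. 8), Dai (Refs. 9, 10), Mascarenhas (Ref. 11), and Diao (Ref. 12). They concern exact or Wolfe searches on specially built objectives; the polynomial of Ref. 10 has degree 38. By Powell's argument, a Wolfe sequence with bounded function values and gradients bounded away from zero must violate (5). A counterexample to Gabay's theorem therefore needs another mechanism.

We find one in the problem

$$\min\Big\{\big(x_1-\tfrac{\sqrt3}{2}\big)^2+\tfrac12x_3^2\ \Big|\ x\in\mathbb R^3,\ x_1^2+x_2^2=1\Big\},\tag{7}$$

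with the induced metric. On a cylinder, the search direction can stay almost constant forever while the iterates remain in a compact set. This lets one eigenvalue of $G_k$ grow linearly, which is the fastest order allowed by (5). Occasional steps of a second kind turn the gradient slightly. Together, the two effects make the direction orthogonal to the gradient so quickly that the iterates stall above the minimum. To our knowledge, no failure of the backtracking method under (5) has been published.

In Section 2, we show that (5) and (6) force $\liminf\|g^k\|=0$ if $\eta_k$ is nonincreasing and not summable. Section 3 analyzes the update on a cylinder and shows how one initial parameter can steer an entire run. In Section 4, we obtain the counterexample for (7), which also proves that the condition of Section 2 is sharp. That example takes long steps, and Section 5 gives a smooth one whose steps are shorter than any prescribed bound. Section 6 transfers both examples to other manifolds and arranges all the hypotheses of Gabay's theorem.

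## 2. A Sufficient Curvature Condition

The following result is Powell's trace and determinant argument (Ref. 2), completed by Carleman's inequality.

**Theorem 2.1.** Let $f$ be bounded below, and let $\{\eta_k\}$ be nonincreasing with $\sum\eta_k=\infty$. If an infinite run of (2)–(4) satisfies (5), and satisfies (6) for all large $k$, then $\liminf\|g^k\|=0$.

**Proof.** Suppose not. After discarding finitely many iterations, we may assume that (6) always holds and that $\inf\|g^k\|>0$. Put $q_k=\langle g^k,G_k^{-1}g^k\rangle$, so that $\delta_k=t_kq_k$. Parallel translation preserves traces and determinants, and (4) gives

$$\operatorname{tr}G_{k+1}\le\operatorname{tr}G_k-\frac{\|g^k\|^2}{q_k}+M,\qquad
\frac{\det G_{k+1}}{\det G_k}=\frac{\langle y^k,s^k\rangle q_k}{\delta_k^2}\ge\frac{\eta_kq_k}{\delta_k}.$$

By the first relation, $\operatorname{tr}G_k$ and $\sum_{j<k}1/q_j$ grow at most linearly. Hence $(\det G_k)^{1/k}$ is bounded above, and the geometric mean of $q_0,\ldots,q_{k-1}$ is bounded away from zero. Multiplying the second relations, we obtain a constant $c>0$ such that

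$$(\delta_0\cdots\delta_{k-1})^{1/k}\ge c\,\eta_k,\qquad k\ge1.$$

By Carleman's inequality (Ref. 13), the sum of the left-hand sides is at most $e\sum\delta_k$. This is finite by (3), a contradiction. □

## 3. The Update on a Flat Cylinder

We use coordinates $(\theta,z)$ on $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$, with the metric $d\theta^2+dz^2$, and lift the iterates to the plane. Geodesics become straight lines, and parallel translation is the identity. The objectives have the form

$$f(\theta,z)=\tfrac12z^2+\chi(\theta,z),\qquad\chi\ge0,\tag{8}$$

and $\partial\chi/\partial z$ will vanish at every iterate. When discussing one step, we omit the index $k$ and mark the new quantities by $+$.

**3.1. Coordinates for the Update.** For real $r$, let $Q(r)=(r,1)^T(r,1)$. A *state* is a pair consisting of a gradient and an operator of the form

$$g=z\,(a,1),\qquad G=\beta Q(\mu)+\nu Q(a),\qquad z,\beta,\nu>0,\quad a<0<\mu .$$

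We associate with it the quantities

$$u=\mu-a,\qquad \xi=\mu/u,\qquad T=z/(\nu u),\qquad S=(\log z,\log\mu,\log u,\log\beta,\log\nu).$$

Since $G$ maps $(1,-\mu)$ to $-\nu u(a,1)$, the search direction is $p=T(1,-\mu)$. A stepsize $t$ advances the angle by $\ell=tT$, and

$$z_+=z-\mu\ell,\qquad\delta=zu\ell .$$

Suppose that $z_+>0$ and $g_+=z_+(a_+,1)$. Define $\varepsilon$ and $\zeta$ by

$$z=(1+\varepsilon)z_+,\qquad a_+=a-\zeta\varepsilon u .$$

Then

$$\mu\ell=\varepsilon z_+,\qquad \varepsilon/(1+\varepsilon)=t\xi/\nu.\tag{9}$$

For $\zeta<1$, we put

$$v=\log(1-\zeta),\quad b=\frac{\xi}{1-\zeta},\quad X=\zeta\varepsilon,\quad W=\frac{\zeta(1+\varepsilon)}\beta,\quad Y=bW,\quad Z=\zeta(1+\varepsilon)Y,$$

$$D_1=1+X+Y,\qquad D_2=(1+X)^2+Z.$$

**Lemma 3.1.** If $\zeta<1$ and $D_1>0$, then

$$\frac{\langle y,s\rangle}{\delta}=\frac{\varepsilon(1-\zeta)}{1+\varepsilon},\qquad
\frac{\|y\|^2}{\langle y,s\rangle}=b\,[1+(a+\zeta u)^2].\tag{10}$$

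Moreover, $G_+=\beta_+Q(\mu_+)+\nu_+Q(a_+)$, where, with $u_+=\mu_+-a_+$,

$$\mu_+=\mu\Big(1-\frac W{D_1}\Big),\quad u_+=u\frac{D_2}{D_1},\quad\beta_+=\beta\frac{D_1^2}{D_2},\quad\nu_+=\frac{\xi(1-\zeta)}{D_2}.\tag{11}$$

**Proof.** Let $w=a+\zeta u$. Then $y=-\varepsilon z_+(w,1)$ and $\langle y,s\rangle=\varepsilon z_+\ell u(1-\zeta)$, which gives (10). The term subtracted in (4) is $\nu Q(a)$, and the term added is $bQ(w)$. Thus

$$G_+=\beta Q(\mu)+bQ(w).$$

A combination $\sum c_iQ(r_i)$ is determined by the moments $\sum c_i(r_i-a_+)^j$, $j=0,1,2$. We have $\mu-a_+=u(1+X)$ and $w-a_+=u\zeta(1+\varepsilon)$. The first and second moments therefore match when

$$\beta_+u_+=\beta uD_1,\qquad\beta_+u_+^2=\beta u^2D_2,$$

and the zeroth moment defines $\nu_+$. Comparing determinants gives $\beta_+\nu_+u_+^2=\beta bu^2(1-\zeta)^2$, and hence the stated value of $\nu_+$. Finally,

$$\mu_+-\mu=u\,(D_2/D_1-1-X)=-u(1-\zeta)Y/D_1=-\mu W/D_1.\qquad\square$$

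**3.2. Admissible Steps.** Fix $\xi_*\in(\alpha,\frac12)$, and let

$$A(\zeta)=\xi_*\zeta(2-\zeta)/(1-\zeta).$$

The ratio $\zeta/A(\zeta)$ tends to $1/(2\xi_*)>1$ as $\zeta\to0$, and to $0$ as $\zeta\to1$. We can thus fix $\zeta_1,\zeta_2\in(0,1)$ and $\kappa>1$ such that, with $A_i=A(\zeta_i)$,

$$\zeta_1>\kappa A_1,\qquad\zeta_2<A_2.\tag{12}$$

From now on, the constants implied by $O$, $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $\alpha$ and these choices. We fix $\sigma>0$ sufficiently small in terms of the same data. A state is *regular* if

$$|\log(\xi/\xi_*)|\le4\sigma,\qquad\beta\ge\sigma^{-3}.$$

A step from a regular state is *ordinary of type $i$*, $i=1,2$, if

$$\log(\xi/\xi_*)\ge-\sigma,\qquad\varepsilon\le\sigma/\beta,\qquad|v-\log(1-\zeta_i)|\le\sigma.\tag{13}$$

It is a *turning step* if

$$\log(\xi/\xi_*)\le\sigma,\qquad1\le\sigma\beta\varepsilon\le4,\qquad-2\sigma\le\zeta\varepsilon\le-\sigma/2.\tag{14}$$

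Steps of these three kinds are called *admissible*.

The number $\xi$ will be close to the ratio of the actual decrease to $\delta$, so it must stay above $\alpha$. Ordinary steps raise $\beta$ and lower the slope $\mu$, but they also lower $\xi$. Turning steps restore $\xi$ and hardly affect $\beta$ or $\mu$.

We write $\Delta$ for the difference between the values of a quantity in two runs, $|\cdot|$ for the $l_1$ norm on $\mathbb R^5$, and $e_5$ for the last unit vector.

**Lemma 3.2.** An ordinary step of type $i$ satisfies

$$\log\frac{\beta_+}\beta=\frac{A_i+O(\sigma)}\beta,\quad
\log\frac{\mu_+}\mu=-\frac{\zeta_i+O(\sigma)}\beta,\quad
\log\frac{\xi_+}\xi=-\frac{(1-\xi_*)\zeta_i+O(\sigma)}\beta,\tag{15}$$

and $\nu_+\asymp1$. A turning step satisfies

$$\log\frac{\beta_+}\beta=O(\sigma^2),\qquad\log\frac{\mu_+}\mu=O(\sigma^2),\qquad\frac\sigma3\le\log\frac{\xi_+}\xi\le3\sigma,\tag{16}$$

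and $\nu_+\asymp\sigma^2\beta$. For two admissible steps of the same kind with the same stepsize $t$,

$$|\Delta S_+-(\Delta v)e_5|\lesssim|\Delta S|+\sigma|\Delta v|.\tag{17}$$

**Proof.** In an ordinary step, $X=O(\sigma/\beta)$ and $W=(\zeta_i+O(\sigma))/\beta$, while $b=\xi_*/(1-\zeta_i)+O(\sigma)$. By (11), the logarithms of $\beta$, $\mu$, $u$ change by $2Y-Z$, $-W$, $X+Z-Y$, respectively, up to $O(\beta^{-2})$. This gives (15).

In a turning step, $\varepsilon\le4\sigma^2$ and

$$1\le\sigma^2\beta/8\le-\zeta\le2\sigma^2\beta .$$

Also $b|\zeta|\le1$. Hence $W,Y,Z=O(\sigma^2)$, and (11) gives (16), with $\log(\xi_+/\xi)=-X+O(\sigma^2)$. Both estimates of $\nu_+$ are read from (11).

For (17), observe that $S_+$ is the sum of a fixed linear function of $S$, the vector $ve_5$, and a fixed function of $(\varepsilon,X,Y,Z,W)$ that is smooth near the origin. Each of these five arguments is $O(\sigma)$ and has the same sign in the two steps. By (9), $|\Delta\log\varepsilon|\lesssim|\Delta S|$. Since $|\zeta|\gtrsim1$, we also have $|\Delta\log|\zeta||\lesssim|\Delta v|$. The logarithm of the modulus of each argument therefore differs by $O(|\Delta S|+|\Delta v|)$ between the two steps. The argument itself then differs by $O(\sigma)(|\Delta S|+|\Delta v|)$, which proves (17). □

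**Lemma 3.3.** Consider consecutive admissible steps starting from $\xi_0=\xi_*$ and $\beta_0\ge2\sigma^{-3}$. Every state reached is regular, and the following statements hold.

(a) $\beta_k\ge\beta_j/2$ for $k\ge j$, and $\beta_k\asymp\beta_0+k$. For $k\ge1$, we have $1\lesssim\nu_k\lesssim\sigma^2\beta_k$.

(b) The sum of $\varepsilon_k$ over turning steps with $k\ge j$ is $O(\sigma^{-5/2}/\beta_j)$. Moreover, $\sum_{j<k}1/\beta_j\lesssim\log\beta_k$.

(c) If no step is of type 2, then $\mu_k\beta_k^\kappa\le2\mu_0\beta_0^\kappa$.

(d) Let $L/2\le\mu_0\beta_0\le2L$. If type 1 is used only when $\mu\beta\ge L/2$, and type 2 only when $\mu\beta\le2L$, then $L/3\le\mu_k\beta_k\le3L$.

**Proof.** The first conditions in (13) and (14), together with Lemma 3.2, preserve the inequality $|\log(\xi/\xi_*)|\le4\sigma$. Put

$$\lambda=\sqrt\sigma\,\log(\xi/\xi_*),\qquad\Psi=\log\beta+\lambda,$$

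so that $|\lambda|\le4\sigma^{3/2}$. An ordinary step increases $\Psi$ by $(A_i+O(\sqrt\sigma))/\beta$, and a turning step increases it by at least $\sigma^{3/2}/4$. In both cases, the increase is $\gtrsim1/\beta$. This proves regularity, the lower bounds on $\beta_k$, and the second assertion of (b).

The identity $\beta_++\nu_+=\beta+b$ gives the upper bound on $\beta_k$, and Lemma 3.2 gives the bounds on $\nu_k$. At a turning step, $\varepsilon\lesssim e^{-\Psi}/\sigma$, so the first assertion of (b) follows by summing a geometric series.

By (12), (15), and (16), the quantity $\log(\mu\beta^\kappa)-\lambda$ decreases at steps of type 1 and at turning steps. This proves (c).

For the same reason, $\log(\mu\beta)-\lambda$ can increase only at a step of type 2, after which it is at most $\log(2L)+O(\sigma)$. Likewise, $\log(\mu\beta)+\lambda$ can decrease only at a step of type 1, after which it is at least $\log(L/2)-O(\sigma)$. This proves (d). □

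**3.3. Steering a Family of Runs.** For a given objective, $\zeta$ is determined by the point at which the step lands. We control it through the initial operator. Our use of nested intervals and an invariant cone follows a standard device of hyperbolic dynamics [see Moser (Ref. 14)].

A *well* with center $\omega$ and constant $\Lambda\ge1$ is a set $[\omega-1/\Lambda,\omega+1/\Lambda]\times H$, with $H$ an interval, near which $\chi$ is a function $\varphi(\theta)$ of the angle alone, and on which

$$\varphi(\omega)=\varphi'(\omega)=0,\qquad\varphi''\ge1/\Lambda .$$

In a well, $\theta$ is a $\Lambda$-Lipschitz function of $\varphi'(\theta)$. For a state located there with $z\le1$, we have $\varphi'(\theta)=za$ and $|a|\le u$. Hence

$$|\theta-\omega|\le\Lambda u,\qquad\varphi(\theta)\le\Lambda u^2.\tag{18}$$

Consider points of one well, carrying regular states, and depending continuously on a parameter in a compact interval $I$. We call this family *expanding* if

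$$|\Delta S|\le2|\Delta\log T|\ \text{ for every pair of parameters},\qquad\operatorname{osc}_I\log T=\sigma/2,\tag{19}$$

where osc denotes the maximum minus the minimum. In particular, $|\Delta S|\le\sigma$.

**Lemma 3.4.** Fix an expanding family, a stepsize $t$, and a kind of step. Assume that the first two conditions of (13) or (14) for that kind hold throughout $I$, and that

$$\tfrac12\le z_+<z\le1,\qquad\Lambda^2u\le\sigma\min(1,\ell).\tag{20}$$

Assume also that the curve of new points crosses a well from one vertical side to the other, and that the old and new wells have constants at most $\Lambda$.

Then there is a compact subinterval $I_+$ on which the new point lies in the new well, the step is of the chosen kind, and the new family satisfies (19). On $I_+$, the Armijo inequality (3) holds, and

$$0<\frac{\|y\|^2}{\langle y,s\rangle}\lesssim1+\beta u^2,\qquad\operatorname{osc}z_+\lesssim\max_I\,(\varepsilon+\Lambda u/\ell).\tag{21}$$

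**Proof.** For an ordinary step of type $i$, put $\bar\zeta=\zeta_i$. For a turning step, put $\bar\zeta=-\sigma/\varepsilon$, evaluated at any one parameter. By (9) and (19), $\varepsilon$ varies on $I$ by a factor $1+O(\sigma)$. Thus the last condition of (13) or (14) holds whenever $\zeta$ lies in the window

$$|\log(1-\zeta)-\log(1-\bar\zeta)|\le\sigma .$$

On the two sides of the new well, $\varphi'$ has opposite signs and modulus at least $\Lambda^{-2}\ge u/\sigma$. During the crossing, $\zeta\varepsilon=(a-a_+)/u$ therefore passes between a value below $-1$ and a value above $1$. So $\zeta$ crosses the window, and we select a subinterval that it maps onto the window.

Compare two parameters of this subinterval. Since $za=z(\mu-u)$ and $u_+\asymp u$, the Lipschitz property of the wells gives

$$|\Delta\ell|\le|\Delta\theta|+|\Delta\theta_+|\lesssim\Lambda u\,(|\Delta S|+|\Delta S_+|).$$

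Now $\Delta\log T=\Delta\log\ell$ and $\Lambda u/\ell\le\sigma$. Using (19), we obtain

$$|\Delta S|\lesssim(\Lambda u/\ell)\,|\Delta S_+|.\tag{22}$$

Substitution into (17) yields

$$\Delta S_+=(\Delta v)e_5+O(\sigma|\Delta v|).$$

Consequently, both $|\Delta S_+|$ and $|\Delta\log T_+|$ equal $(1+O(\sigma))|\Delta v|$. This gives the first part of (19). Since $v$ covers an interval of length $2\sigma$, a further restriction gives the second part.

The first estimate in (21) follows from (10), because $b\lesssim1/|\zeta|$ and $1\lesssim|\zeta|\lesssim\beta$. The second follows from (22) and $z_+=z/(1+\varepsilon)$. Finally, (18) and (20) give

$$f(x)-f(x_+)\ge z_+\mu\ell-\Lambda u_+^2\ge(\xi_*-O(\sigma))\,\delta\ge\alpha\delta.\qquad\square$$

**3.4. The Inductive Scheme.** Both examples start from

$$z_0=1,\qquad u_0=\frac{\mu_0}{\xi_*},\qquad\beta_0=\tau,\qquad\nu_0=\frac{\tau\xi_*}{1-\xi_*},\qquad\tau\in I_0=[N,e^{\sigma/2}N],\tag{23}$$

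where $N\ge2\sigma^{-3}$ is large and $\mu_0$ is small. The initial angle is the solution of $\varphi'(\theta)=\mu_0-u_0$ in a chosen well. This family is expanding. The operator $G_0$ is diagonal, since $\beta_0\mu_0+\nu_0a_0=0$.

Suppose that $k$ admissible steps have produced an expanding family on $I_k$. We choose a turning step if $\xi_k<\xi_*$ at the left endpoint of $I_k$, and an ordinary step otherwise. The first condition of (13) or (14) then holds on all of $I_k$.

Next, we choose a target $\hat\varepsilon_k$. For a turning step, it is $1/(\sigma\min_{I_k}\beta_k)$. For an ordinary step, it is a positive number, specified later, such that

$$\hat\varepsilon_k\le\sigma/(3\bar\beta_k),\qquad\bar\beta_k=\max_{I_k}\beta_k.\tag{24}$$

By (9) and (19), there is an integer power $t_k$ of 2 for which $\hat\varepsilon_k\le\varepsilon_k\le3\hat\varepsilon_k$ throughout $I_k$. This gives the second condition of (13) or (14). Furthermore,

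$$t_k\le\varepsilon_k\nu_k/\xi_k\lesssim\sigma .$$

For $k\ge1$, this follows from Lemma 3.3(a). For $k=0$, it holds because the first step is ordinary and $\nu_0\le\beta_0$. Thus $t_k$ is one of the trial stepsizes in (3).

If the remaining hypotheses of Lemma 3.4 hold, that lemma provides $I_{k+1}\subset I_k$. If this continues indefinitely, any $\tau\in\bigcap I_k$ gives an infinite sequence of admissible steps satisfying the Armijo inequality. For each example, it remains to check (20), the crossing of a well, the boundedness of $\beta u^2$, and the rejection of all larger trial steps.

## 4. A Quadratic Counterexample

In the coordinates $x=(\cos\theta,\sin\theta,z)$, problem (7) has the form (8) with

$$\chi=\varphi(\theta)=\big(\cos\theta-\tfrac{\sqrt3}2\big)^2.$$

The level sets are compact. The critical points have $z=0$ and $\theta\in\{0,\pi,\pm\pi/6\}$, and all four are nondegenerate. Since $\varphi''(\pm\pi/6)=\frac12$, the angles $\pm\pi/6+2\pi\mathbb Z$ are centers of wells with $H=\mathbb R$ and an absolute constant $\Lambda$.

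**Theorem 4.1.** Let $\alpha\in(0,\frac12)$, and let $\{\eta_k\}$ be nonnegative, nonincreasing, and summable. For problem (7), there exist $x^0$ and a positive-definite $G_0$ such that the method (2)–(4) generates an infinite run with the following properties:

(i) Powell's condition (5) holds, with $M$ depending only on $\alpha$;

(ii) inequality (6) holds for all large $k$;

(iii) $\|g^k\|\ge\frac12$ for all $k$;

(iv) the even and odd iterates converge to two distinct noncritical points $(\sqrt3/2,\mp1/2,z_\infty)$.

**Proof.** We apply the scheme of Section 3.4, starting in the well at $-\pi/6$ and aiming alternately at wells congruent to $\pi/6$ and $-\pi/6$. All ordinary steps are of type 1, with

$$\hat\varepsilon_k=\min\Big\{\frac\sigma{3\bar\beta_k},\ \max\Big(\bar\beta_k^{-\kappa},\frac{2\eta_k}{1-\zeta_1}\Big)\Big\}.$$

We choose $N$ first and $\mu_0$ afterward.

*Heights.* By Lemma 3.3(a), (b), the sum of the $\varepsilon_j$, including that of the step being prepared, is at most a constant times

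$$\frac{\sigma^{-5/2}}N+\sum_{j\ge0}(N+j)^{-\kappa}+\sum_{j\ge0}\min\Big\{\frac1{N+j},\eta_j\Big\}.$$

This tends to zero as $N\to\infty$, by dominated convergence. We take $N$ so large that $\prod(1+\varepsilon_j)\le2$ and $(N/2)^{\kappa-1}\ge3/\sigma$. Then all heights lie in $[\frac12,1]$, and $\varepsilon_k\gtrsim\beta_k^{-\kappa}$ at every step.

*Crossing.* By (9) and Lemma 3.3(a), (c),

$$\ell_k\gtrsim\frac1{\mu_0N^\kappa},\qquad u_k\lesssim\mu_0\Big(\frac N{N+k}\Big)^\kappa.\tag{25}$$

For small $\mu_0$, we therefore have (20) and $\beta_ku_k^2\le1$. By (19), the new angle $\theta_k+t_kT_k$ covers an interval of length at least

$$(\sigma/2)\min_{I_k}\ell_k-2 .$$

For small $\mu_0$, this exceeds $4\pi$ for every $k$. The new points thus cross a well of the required class, and Lemma 3.4 applies.

*Rejection of larger steps.* Let $i\ge1$ and $2^it_k\le1$. By (18), modulo $2\pi$,

$$\theta_k=\mp\pi/6+O(u_k),\qquad\ell_k=\pm\pi/3+O(u_k).$$

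Moreover,

$$2^iu_k\le u_k/t_k=z_k/(\nu_k\ell_k)\lesssim1/\ell_k .$$

The number $2^i\pi/3$ is congruent to $2\pi/3$ or $4\pi/3$. Hence the trial angle $\theta_k+2^i\ell_k$ is within $O(1/\ell_k)$ of $\pm\pi/2$ or $\pm7\pi/6$, modulo $2\pi$. At these angles, $\varphi\ge\frac34$. For small $\mu_0$, the trial value therefore exceeds $\frac23$, whereas

$$f(x^k)\le\tfrac12+\Lambda u_k^2<\tfrac23 .$$

So the halving rule selects exactly $t_k$.

*Conclusion.* Take $\tau\in\bigcap I_k$. Property (i) follows from (21), and (iii) from $\|g^k\|\ge z_k$. The heights decrease to some $z_\infty\ge\frac12$, so (18) and (25) give (iv).

For (ii), monotonicity and summability imply $k\eta_k\to0$. Since $\bar\beta_k\lesssim N+k$, every sufficiently late ordinary step has $\varepsilon_k\ge2\eta_k/(1-\zeta_1)$, and (10) gives (6). At a turning step, (10) and (14) give $\langle y^k,s^k\rangle\ge\sigma\delta_k/4$, which also implies (6) for large $k$. □

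Theorems 2.1 and 4.1 together give the exact threshold.

**Corollary 4.1.** Let $\alpha\in(0,\frac12)$, and let $\{\eta_k\}$ be nonnegative and nonincreasing. The following statements are equivalent:

(i) $\sum\eta_k=\infty$;

(ii) for every problem (1) with $f$ bounded below, every infinite run of (2)–(4) that satisfies (5), and satisfies (6) for all large $k$, has $\liminf\|g^k\|=0$.

**Remark 4.1.** Every local minimizer of (7) is global, and the Riemannian Hessian at both limit points of the run is the positive-definite matrix $\operatorname{diag}(\frac12,1)$. The two minimizers have the same value. This is the only hypothesis of Gabay's theorem that (7) does not meet, and it is restored in Section 6.

**Remark 4.2.** The method is invariant under linear changes of variables when $G_k$ is transformed as a bilinear form, and (5) is preserved with another $M$. Since $G_0$ is diagonal, rescaling the radius and the axis of the cylinder gives a convex quadratic example with $G_0=I$.

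## 5. Steps of Bounded Length

The steps in Theorem 4.1 wind around the cylinder many times, so one might try to repair the method by limiting their length. For $0<R\le\infty$, the *method with bound $R$* takes the first $t\in\{1,\frac12,\ldots\}$ that satisfies both $t\|p^k\|\le R$ and (3). The original method is the case $R=\infty$.

**Theorem 5.1.** Let $\alpha\in(0,\frac12)$ and $0<R_1\le R_2<\infty$. There are a $\mathscr C^\infty$ function of the form (8) and initial data such that the methods with bounds $R\in[R_1,R_2]$ all generate the same infinite run. This run satisfies (5), and $\|g^k\|\ge\frac12$ for all $k$.

**Proof.** We may assume $R_1\le1$. We choose a number $L$, an integer $j_0$, and then $N$, each sufficiently large in terms of $\sigma,R_1,R_2$ and the preceding choices. We put $\mu_0=L/N$. The objective will have wells that become denser as $z$ decreases to $\frac12$.

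*Centers of the wells.* For each $j\ge j_0$, divide the circle into $2^j$ equal arcs, and let $\Omega_j$ contain one point from each arc. Put

$$V_j=\Omega_{j_0}\cup\cdots\cup\Omega_j,\qquad\rho_j=2^{-5j}.$$

We can choose the points so that, for $\omega,\omega',\omega''\in V_j$ with $\omega\ne\omega'$, and for $1\le i\le2j$,

$$\operatorname{dist}(\omega,\omega')\ge\rho_j,\qquad\operatorname{dist}\big(\omega+2^i(\omega'-\omega),\,\omega''\big)\ge\rho_j.\tag{26}$$

To see this, choose them independently and uniformly in their arcs. Each condition concerns a nontrivial integer combination of the points, and fails with probability at most $2^j\rho_j$. There are $O(j8^j)$ conditions at level $j$. The total failure probability is $O(\sum_{j\ge j_0}j2^{-j})$, which is less than 1 for large $j_0$.

*The objective.* Set $\Omega_{j_0-1}=\emptyset$. For $j\ge j_0-1$, use a rescaled fixed cutoff function to construct a smooth $\chi_j(\theta)\ge0$ with the following properties:

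- it equals $2^{-i^2}(\theta-\omega)^2$ within distance $\rho_{j+2}/8$ of each $\omega\in\Omega_i$, for $i=j,j+1$;
- it equals $2^{-j^2}$ at distance at least $\rho_{j+2}/4$ from $\Omega_j\cup\Omega_{j+1}$.

Let $h_j=\frac12+j_0/(2j)$. Take a smooth partition of unity $\{\psi_j\}_{j\ge j_0-1}$ on $z>\frac12$ that passes from $\psi_{j-1}=1$ to $\psi_j=1$, by a rescaled fixed profile, as $z$ descends through the middle third of $[h_{j+1},h_j]$. Extend each $\psi_j$ by zero, and put

$$\chi(\theta,z)=\sum_j\psi_j(z)\chi_j(\theta).$$

The derivatives of any fixed order of the $j$th term are bounded by $2^{-j^2}$ times an exponential in $j$. Hence $\chi$ is $\mathscr C^\infty$.

Near the interval

$$H_j=[h_{j+1}-j^{-2},\,h_j+j^{-2}]\subset(\tfrac12,\infty),$$

only $\psi_{j-1}$ and $\psi_j$ can be nonzero. Each point of $\Omega_j$ is therefore the center of a well over $H_j$, with constant $2^{j^2}$. Also,

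$$\chi(\theta,z)\ge2^{-j^2}\quad\text{if }z\in H_j\text{ and }\operatorname{dist}(\theta,V_{j+1})\ge\rho_{j+1}/2.\tag{27}$$

*The run.* We apply the scheme of Section 3.4 in stages $j=j_0,j_0+1,\ldots$, starting in a well of $\Omega_{j_0}$. During stage $j$, we aim at wells of $\Omega_j$ until $z_k\le h_{j+1}$ for some parameter in $I_k$. At that point we aim at a well of $\Omega_{j+1}$, and this step ends the stage.

An ordinary step is of type 1 if $\mu_k\beta_k\ge L$ at the left endpoint of $I_k$, and of type 2 otherwise. Its target is

$$\hat\varepsilon_k=j2^{-j}/\bar\beta_k,$$

which satisfies (24). By Lemma 3.3(d) and (9), as long as the heights lie in $[\frac12,1]$,

$$u\asymp\mu\asymp L/\beta,\qquad j2^{-j}/L\lesssim\ell\lesssim1/(\sigma L).\tag{28}$$

We choose $L$ so that $\ell\le R_1/2$, and $j_0$ so that $\sigma\ell/2\ge12\pi\,2^{-j}$.

We verify inductively that, during stage $j$, all heights lie in $H_j$ and

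$$\beta\ge2^{5j^2}.\tag{29}$$

In the first stage, (29) follows from the choice of $N$. Put $\Lambda=2^{(j+1)^2}$. By (28) and (29), for large $j_0$,

$$\max\{\varepsilon,\ \Lambda^2u/\ell,\ 4^j\Lambda u,\ \mu R_2\}\le2^{-2j^2}.\tag{30}$$

Thus a step changes the height by at most $2^{-2j^2}$, and (21) bounds the oscillation of the new height by $O(2^{-2j^2})$. Both are negligible compared with $j^{-2}$. The stopping rule consequently keeps the heights of stage $j$ within $j^{-2}/4$ of $[h_{j+1},h_j]$. It also places both ends of the last step within $j^{-2}/4$ of $h_{j+1}$, and hence in $H_j\cap H_{j+1}$.

Condition (20) follows from (30). The new angle covers an interval of length at least $10\pi\,2^{-j}$, so the new points cross a well of the required level. Lemma 3.4 therefore applies.

If stage $j$ ends at $x^k$, its total descent in height is at least $j^{-2}$. By Lemma 3.3(b),

$$j^{-2}\lesssim\sigma^{-5/2}2^{-5j^2}+j2^{-j}\log\beta_k .$$

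Hence $\log\beta_k\gtrsim2^j/j^3$. For large $j_0$, this and Lemma 3.3(a) give (29) throughout the next stage, completing the induction.

*Rejection of larger steps.* Each constructed step has length $\ell\sqrt{1+\mu^2}\le R_1$. Consider its multiple by $2^i$, $i\ge1$, of length at most $R_2$. Since $\ell\ge2^{-j}$, we have $i\le2j$ for large $j_0$.

The centers $\omega,\omega'\in V_{j+1}$ of the old and new wells are distinct on the circle, because $2^{-j}\le\ell\le\frac12$. By (18) and (30), the trial angle is within $O(2^{-2j^2})$ of $\omega+2^i(\omega'-\omega)$, and the trial height lies in $H_j$. Thus (26) and (27) give $\chi\ge2^{-j^2}$ at the trial point.

On the other hand, $z^2/2$ has decreased by at most $\mu R_2$, and $\chi\le\Lambda u^2$ at the current point. By (30), the trial step increases $f$ and is rejected.

Finally, $\beta u^2\lesssim L^2/\beta$ is bounded, so (21) gives (5). As before, $\|g^k\|\ge z_k\ge\frac12$. □

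## 6. Other Constraint Manifolds

We say that $C$ *contains a flat cylinder* if it has an embedded totally geodesic surface isometric to the product of a circle and an open interval.

**Theorem 6.1.** Let $C$ be a smooth Riemannian manifold containing a flat cylinder. Let $\alpha\in(0,\frac12)$ and $0<R\le\infty$. There are a $\mathscr C^\infty$ Morse function on $C$, with compact sublevel sets and distinct critical values, and initial data for which the method with bound $R$ generates an infinite run satisfying (5) and $\inf\|g^k\|>0$.

If $R=\infty$, the run can also be made to satisfy (6) for all large $k$, for any given nonnegative, nonincreasing, summable sequence $\{\eta_k\}$. In particular, Theorem 4.6 of Ref. 1 is false.

**Proof.** In both constructions, a trial step with $t\le1$ changes the height by at most $z\xi/\nu\lesssim1$. All trial segments therefore lie in a compact band whose height depends only on $\alpha$. By rescaling $\theta$ and $z$, identify a slightly larger band with part of the flat cylinder $\Sigma\subset C$.

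As in Remark 4.2, this identification preserves the iteration, the Armijo test, (6), and (5) with another constant. It distorts lengths by at most a fixed factor $\Gamma\ge1$. For $R=\infty$, we use Theorem 4.1. For finite $R$, we use Theorem 5.1 with $R_1=R/\Gamma$ and $R_2=\Gamma R$.

Extend $f$ to $C$ so that it has compact sublevel sets and, near the band, is constant along geodesics normal to $\Sigma$. Extend $G_0$ by the identity on the normal space. The gradient along the band is then tangent to $\Sigma$. Parallel translation along $\Sigma$ preserves its tangent and normal spaces. Hence the method on $C$ generates the same points as the method on $\Sigma$.

It remains to arrange the conditions on critical points. The closure $K$ of the run is compact and contains no critical point. The run is unchanged if we replace $f$ by a function $\tilde f\ge f$ that agrees with $f$ near $K$, since rejected trial steps remain rejected.

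Choose a compact neighborhood $K'$ of $K$ without critical points. Add to $f$ a smooth nonnegative function that vanishes near $K$, equals a constant $c_0>0$ outside $K'$, and is too small to create critical points in $K'$. Morse functions are dense in the strong topology (Ref. 15), and the critical values of a proper Morse function can be separated by adding small bumps that are constant near the critical points. Take such a perturbation, of modulus less than $c_0$, and cut it off to vanish on $K'$. If the cutoff is made in a compact region without critical points and the perturbation is sufficiently $\mathscr C^1$-small, no critical point is created there. The resulting function is the required $\tilde f$. □

**Example 6.1.** *Stiefel Manifolds and Orthogonal Groups.* Consider the $r\times q$ matrices with orthonormal columns, where $r\ge4$ and $2\le q\le r$, with the induced Euclidean metric. Apply independent rotations of the coordinate planes $(1,3)$ and $(2,4)$ to the first $q$ columns of the identity. This gives an embedded rectangular flat torus. Along each of its geodesics $U(t)$, we have $U''=UD$ with $D$ diagonal, and this vector is normal to the constraint manifold. The torus is thus totally geodesic, and Theorem 6.1 applies.

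**Example 6.2.** *Choice of the Riemannian Structure.* Every manifold of dimension $d\ge2$ contains, within one chart, the product of a circle and a $(d-1)$-dimensional ball. The flat metric on a smaller such product extends to the manifold by a partition of unity. Hence every smooth constraint manifold of dimension at least two carries a Riemannian structure for which the convergence theorem fails.

## 7. Conclusions

Powell's condition and Armijo's rule do not guarantee convergence of the BFGS method along geodesics. The failure occurs already for a convex quadratic with one quadratic constraint in three variables. For smooth objectives, discarding long trial steps does not prevent it. A Wolfe inequality with nondecreasing parameters $1-\eta_k$ restores the conclusion $\liminf\|g^k\|=0$ exactly when $\sum\eta_k$ diverges.

Our initial operators are selected by a nested-interval argument, and we make no claim of failure on a set of positive measure. The examples concern exact geodesic steps; they do not cover the tangent-restoration algorithms of Ref. 1 or contradict its statement on superlinear convergence. They also rely on a flat cylinder, and so leave undecided whether Powell's condition suffices on a round sphere.
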